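# Approximation without relaxation: a limit of metarounding under indistinguishability obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Metarounding turns an approximation algorithm into an online algorithm, provided that its guarantee is relative to a convex relaxation over which one can optimize. We show that such a relaxation need not exist, even for solvers that read the whole instance. Assume indistinguishability obfuscation and injective one-way functions, secure against polynomial-size circuits. We give a 0/1 covering problem on $n$ elements, a promise problem whose instances are circuits, that has a polynomial-time approximation scheme. Yet for each $\eta>0$, every relaxation solvable in polynomial time has integrality gap above $\exp(n^{1/2-\eta})$ for infinitely many $n$. The exponent $1/2$ is optimal.

## 1 Introduction

Many online tasks ask for a combinatorial object before its cost is known. Fix a class $\mathcal C\subset\{0,1\}^n$. In round $t$, a player selects $c_t\in\mathcal C$, then sees $\ell_t\in[0,1]^n$ and pays $c_t\cdot\ell_t$. Its performance is measured by the $\alpha$-regret
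$$R_T(\alpha)=\sum_{t=1}^T c_t\cdot\ell_t-\alpha\min_{c\in\mathcal C}\sum_{t=1}^Tc\cdot\ell_t .$$

An offline approximation algorithm can be converted into a player in two ways. The conversions of Kakade et al. [18], Garber [11] and Hazan et al. [15] accept any approximation algorithm, but their number of calls per round grows with $T$. Metarounding [4, 10] runs an online learner over a convex set $P\supset\mathcal C$ and rounds each iterate $x$ to a random $c\in\mathcal C$ with $\mathbb E[c]\le\alpha x$. Its number of calls per round does not depend on $T$. Mitsuboshi, Hatano and Takimoto [20] reach ratio $\alpha+\epsilon$ with $O(M^2\ln(n)/\epsilon^2)$ calls, where $1/M$ is the least positive entry of $x$.

In return, metarounding needs a *relax-based* algorithm, whose output costs at most $\alpha\min_{p\in P}p\cdot\ell$. Every approximation algorithm is relax-based for $P=\operatorname{conv}\mathcal C$, but the learner must also be able to optimize over $P$. So the reach of the method of [20] depends on one question: does every problem with a good approximation algorithm have a tractable relaxation with a small integrality gap?

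This paper gives a negative answer, assuming indistinguishability obfuscation and injective one-way functions (Assumption 1). We define a promise covering problem $\Pi_\kappa$ that can be approximated within $1+3\kappa+\delta$ for every fixed $\delta>0$. For $\kappa=1/\lceil\log_2n\rceil$ it has a polynomial-time approximation scheme (PTAS). We prove the following.

- Under Assumption 1, for each $\eta>0$, every tractable relaxation of $\Pi_\kappa$ has gap above $\exp(n^{1/2-\eta})$ for infinitely many $n$ (Theorem 3). The relaxation may be any convex set chosen from the instance. Its solver may be any randomized algorithm with running time polynomial in the input length and the inverse accuracy.
- Unconditionally, every covering problem with an efficient feasibility test has a tractable relaxation with gap $\exp(O(\sqrt n))$ (Theorem 4).
- Under Assumption 1 and for constant $\kappa$, no ratio polynomial in $n$ can be reached by metarounding with an efficient learner, or by an efficient truthful-in-expectation mechanism for one additive seller (Corollaries 1 and 2). In contrast, the conversion of [18] keeps the offline ratio.

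| Offline algorithm | Best gap of a tractable relaxation | Source |
|---|---|---|
| Exact, or fully polynomial scheme | $1$ | convex hull |
| PTAS | can exceed $\exp(n^{1/2-\eta})$ | **Theorem 3**, under Assumption 1 |
| Feasibility test only | at most $\exp(O(\sqrt n))$ | **Theorem 4** |

*Table 1: What an offline algorithm guarantees for a 0/1 covering problem.*

The lower bound has two technical parts. The first is a construction that merges three different instances into one, so that concavity of the relaxed optimum links their values. The second is a hiding lemma. It shows that obfuscation conceals any change confined to inputs that are unusually correlated with a random vector on many blocks. The lemma works just above the level of random fluctuations, which is why the optimal exponent holds for solvers that see the instance.

## 2 Preliminary

We identify sets $S\subset[n]$ with their indicator vectors and write $v(S)=\sum_{i\in S}v_i$. Let $x_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{x_+,1\}$. A function is *negligible* if it is $n^{-\omega(1)}$.

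A *covering class* is a family of subsets of $[n]$ that is closed under supersets, contains $[n]$ and does not contain $\emptyset$. An *instance* is a Boolean circuit $F$ that accepts a covering class $\mathcal C_F$. We put $\mathrm{opt}_F(\ell)=\min_{S\in\mathcal C_F}\ell(S)$. A *problem* is a set of instances, and algorithms need to be correct only on those.

**Definition 1 (Relaxation scheme).** A relaxation scheme assigns to each instance $F$ a convex set $P_F$ with $\mathcal C_F\subset P_F\subset\mathbb R^n_+$. Its value is $g_F(\ell)=\inf_{p\in P_F}p\cdot\ell$. Its *gap* $\beta(n)$ is the least number, possibly infinite, such that $\mathrm{opt}_F\le\beta(n)g_F$ for all instances on $n$ elements. The scheme is *tractable* if a randomized algorithm, given $F$, a rational $\ell\in[0,1]^n$ and $\epsilon>0$, estimates $g_F(\ell)$ within a factor $1\pm\epsilon$ with probability $2/3$, in time polynomial in the input length and $1/\epsilon$.

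As in [20], the set $P_F$ does not depend on $\ell$. The restriction to $\mathbb R^n_+$ loses nothing, since a point with a negative entry makes $g_F$ negative somewhere. The function $g_F$ is concave and nondecreasing, and $g_F\le\mathrm{opt}_F$.

**Definition 2 (The problem $\Pi_\kappa$).** Let $1/\kappa=1/\kappa(n)$ be an integer between $3$ and $\lceil\log_2n\rceil$. Call $f:2^{[n]}\to[0,n/2]$ *admissible* if $|f(S)-f(T)|\le\kappa|S\triangle T|$ for all $S,T$. The instances of $\Pi_\kappa$ are the circuits that accept exactly
$$\mathcal C_f=\{S:\ |S|-f(S)\ge n/2\}$$
for some admissible $f$.

Adding an element to $S$ raises $|S|-f(S)$ by an amount in $[1-\kappa,1+\kappa]$. Hence $\mathcal C_f$ is a covering class.

**Assumption 1.** The following exist and are secure against polynomial-size circuits.

1. An *indistinguishability obfuscator* $\mathcal O$ [1]. This is a randomized polynomial-time map that turns a circuit into an equivalent circuit. If $F$ and $F'$ are equivalent and have the same polynomial size, then $\mathcal O(F)$ and $\mathcal O(F')$ can be distinguished only with negligible advantage. We use $n$ as the security parameter.
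2. An injective one-way function $\phi$.

Jain, Lin and Sahai [17] construct such obfuscators from well-studied hardness assumptions. We use $\phi$ through the following theorem.

**Theorem 1 (Goldreich and Levin [13]).** Let $w,r\in\{0,1\}^\lambda$ be uniform and let $e=\langle w,r\rangle\bmod 2$. Polynomial-size circuits distinguish $(\phi(w),r,e)$ from $(\phi(w),r,1-e)$ only with advantage negligible in $\lambda$.

We also need standard facts on a sum $X$ of $k$ independent uniform signs:
$$\max_x\Pr[X=x]\le k^{-1/2},\qquad \mathbb EX^4\le3k^2,\qquad \mathbb E|X|\ge\sqrt{k/3}.\tag{1}$$
For even $k$, we have $\Pr[X=0]\ge(2k)^{-1/2}$.

## 3 Related Work

Carr and Vempala [4] introduced metarounding, and Fujita et al. [10] brought it to online learning. These works and [20] take the relaxation as given. We know of no published separation, for explicitly given instances, between constant-factor approximation and all tractable relaxations.

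### 3.1 Relaxations and truthful mechanisms

Lower bounds on extended formulations, such as [3], restrict the size of a linear program. They do not cover all tractable relaxations. For example, the matching polytope has exponential extension complexity [23] and is still tractable.

Lavi and Swamy [19] use metarounding to build truthful mechanisms, so the closest impossibility results come from mechanism design. Chawla et al. [5] and Gergatsouli et al. [12] show that black-box reductions for welfare maximization can lose polynomial factors. Pass and Seth [22] use cryptography to extend [5] to reductions that know the feasibility constraint. Dughmi and Vondrák [8] amplify a small loss to a polynomial one by repeatedly hiding a random partition. Our iteration is in the same spirit. The difference is that each step is hidden from both of its ends, which permits nearly $\sqrt n$ steps.

### 3.2 Obfuscation and codes

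Dobzinski and Vondrák [6] use list decoding to turn oracle lower bounds into computational ones. Decoding an input and comparing the result with a secret is a known way to obfuscate [7, 25], and hidden triggers are a standard use of $\mathcal O$ [24].

Lemma 1 below is the list recovery of Parvaresh–Vardy codes [21], argued as in [14]. Holmgren, Lombardi and Rothblum [16] combined these codes with random inner codes to instantiate the Fiat–Shamir transform, and Lemma 2 uses the same combination. The correlation test in Lemma 3 comes from fingerprinting arguments in differential privacy [9].

## 4 Main idea

An approximation algorithm may treat each cost vector separately. A relaxation may not, because its value is concave. We choose cost vectors with $\ell_0\ge(\ell_++\ell_-)/2$ and an instance for each, where the instances for $\ell_\pm$ are slightly more expensive. We then build one instance that looks like the $a$-th instance to any efficient algorithm holding $\ell_a$. Concavity forces the relaxed value of the cheap instance to be nearly as large as that of the expensive ones. After many repetitions, the optimum has grown much faster than the relaxed value.

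Throughout this section, fix an integer $d\ge15$ and let $h$ be a sufficiently large power of two. In Sections 4.2–4.4 we put
$$n=h^d,\qquad B=h^3,\qquad b=n/B,$$
and split $[n]$ into $B$ *blocks* of size $b$.

### 4.1 Approximating the problem

**Proposition 1.** For every fixed $\delta>0$, the problem $\Pi_\kappa$ has a deterministic polynomial-time $(1+3\kappa+\delta)$-approximation algorithm. For $\kappa=1/\lceil\log_2n\rceil$, it has a PTAS.

*Proof.* Let $j=\lceil1/\delta\rceil$, and assume $j\le n/2$, since otherwise we can enumerate all sets. Starting from each set $A$ of size $j$, add the other elements in order of cost until the set is feasible. Return the cheapest result.

Let $S^*$ be optimal and let $A$ consist of its $j$ most expensive elements. For $\tau\ge0$, put $T=A\cup\{i:\ell_i\le\tau\}$ and $k(\tau)=|S^*\setminus T|$. Since $T\cup S^*$ is feasible,
$$|T|-f(T)\ge n/2-(1+\kappa)k(\tau).$$
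Thus the run from $A$ adds at most $\lceil\zeta k(\tau)\rceil$ elements of cost above $\tau$, where $\zeta=\frac{1+\kappa}{1-\kappa}\le1+3\kappa$. Integrating over $\tau$, its total cost is at most
$$\ell(A)+\zeta\,\ell(S^*\setminus A)+\max_{i\in S^*\setminus A}\ell_i\le(\zeta+1/j)\,\ell(S^*).$$
For $\kappa=1/\lceil\log_2n\rceil$, either $3\kappa\le\delta$ or $n$ is bounded in terms of $\delta$. In the latter case we enumerate. ∎

### 4.2 Hiding a random direction

We first need a code. Let $\lambda=3h\log_2h$, and call the strings $w\in\{0,1\}^\lambda$ *seeds*.

**Lemma 1.** There are an alphabet $\Sigma$ of size $n^3$ and two polynomial-size circuits as follows. The encoder assigns to a seed $w$ one symbol $w[J]\in\Sigma$ for each block $J$. The decoder takes $Y\subset\Sigma$ with $|Y|<n$. It outputs a list containing every seed $w$ such that $w[J]\in Y$ for at least $B/8$ blocks.

*Proof.* Identify blocks with elements of $\mathbb F_B$, and seeds with polynomials over $\mathbb F_B$ of degree below $h$. Fix an irreducible polynomial $E$ of degree $h$. Let $\Sigma=\mathbb F_B^d$ and define
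$$w_i=w^{h^i}\bmod E,\qquad w[J]=(w_0(J),\dots,w_{d-1}(J)).$$

Since $|Y|<h^d$, linear algebra gives a nonzero $d$-variate polynomial $Q$ that has degree below $h$ in each variable and vanishes on $Y$. Suppose that $w[J]\in Y$ for at least $B/8$ blocks. The univariate polynomial $Q(w_0,\dots,w_{d-1})$ vanishes at these blocks and has degree below $dh^2\le B/8$. So it is zero.

Reducing modulo $E$, we see that $w$ is a root of $Q(Z,Z^h,\dots,Z^{h^{d-1}})$ in the field $\mathbb F_B[X]/(E)$. This polynomial in $Z$ has degree below $n$. It is nonzero, because distinct monomials of $Q$ give distinct powers of $Z$. The decoder lists its roots, which takes deterministic polynomial time in characteristic two [2]. ∎

Now let $s\in\{\pm1\}^n$ have independent coordinates and mean $\mu$, and let $\gamma\ge\sqrt{10b\ln n}$. A block $J$ *deviates* on $S$ if
$$|(s-\mu)(S\cap J)|>\gamma .$$
We say that $S$ *reveals* $s$ if at least $B/8$ blocks deviate on $S$.

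**Lemma 2 (Hiding).** Suppose Assumption 1 holds. Let $F(S)$ and $F'(s,S)$ be circuits of polynomial size. Suppose that with probability at least $1-p$ over $s$, we have $F'(s,S)=F(S)$ for every $S$ that does not reveal $s$. Pad both circuits to a suitable polynomial size. Then polynomial-size circuits distinguish $\mathcal O(F)$ from $\mathcal O(F'(s,\cdot))$ with advantage at most $p$ plus a negligible term.

The padding depends only on $d$ and the size bound for $F,F'$. The negligible term depends only on these and the size bound for the distinguisher.

*Proof.* For each block $J$ and symbol $\sigma\in\Sigma$, draw an independent copy $R_{J,\sigma}$ of the restriction of $s$ to $J$. For a seed $w$, let $s(R,w)$ equal $R_{J,w[J]}$ on each block $J$. For each fixed $w$, this vector has the law of $s$. We may therefore take $s=s(R,w)$ with $w$ uniform.

For $S\subset[n]$, let
$$Y_J(S)=\{\sigma\in\Sigma:\ |(R_{J,\sigma}-\mu)(S\cap J)|>\gamma\}.$$
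Call $R$ *good* if $|Y_J(S)|<b$ for all $J$ and $S$. By Hoeffding's inequality, each symbol lies in $Y_J(S)$ with probability at most $2e^{-\gamma^2/(2b)}\le2n^{-5}$, independently of the others. A union bound over $J$, $S\cap J$ and sets of $b$ symbols gives
$$\Pr[R\text{ is not good}]\le B\,2^b\,(n^3\cdot2n^{-5})^b,$$
which is negligible.

Consider the following circuit, whose size fixes the padding.

> **Algorithm 1: the circuit $H[y,r,e]$**
>
> *Input:* $S\subset[n]$. *Hard-wired:* $R,F,F',y,r,e$.
>
> 1. Compute $Y=\bigcup_JY_J(S)$. If $|Y|\ge n$, return $F(S)$.
> 2. Run the decoder of Lemma 1 on $Y$.
> 3. If a listed seed $z$ satisfies $\phi(z)=y$ and $\langle z,r\rangle\equiv e\pmod 2$, return $F'(s(R,z),S)$.
> 4. Otherwise return $F(S)$.

Take $y=\phi(w)$, a uniform $r$, and $e=\langle w,r\rangle\bmod2$. By injectivity, only $w$ can pass the test in Step 3.

Suppose that $R$ is good. If $S$ reveals $s$, then $w[J]\in Y$ for at least $B/8$ blocks. So $w$ is listed and the output is $F'(s,S)$. If $S$ does not reveal $s$, the output is $F'(s,S)$ or $F(S)$, and these are equal outside the exceptional event. Hence $H[y,r,e]$ is equivalent to $F'(s,\cdot)$, except with probability $p$ plus a negligible term.

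On the other hand, no seed passes the test in $H[y,r,1-e]$, so this circuit is always equivalent to $F$. We obtain the chain
$$\mathcal O(F'(s,\cdot))\ \approx\ \mathcal O(H[y,r,e])\ \approx\ \mathcal O(H[y,r,1-e])\ \approx\ \mathcal O(F).$$
The outer steps use the security of $\mathcal O$, and the first also loses $p$. The middle step is Theorem 1 for each fixed $R$. It applies because $w$ is independent of $R$, the circuit uses $w$ only through $(y,e)$, and $\lambda\ge n^{1/d}$.

Security holds against circuits, so we may take the worst choice of all hard-wired data for each $n$. This makes the negligible term uniform. ∎

### 4.3 Three instances in one

Let
$$\rho=\kappa/800,\qquad \nu=\rho/2^{14},\qquad \gamma=\frac b{48L},$$
where $L$ is an even integer with
$$\nu^{-3}\le L\le\sqrt b/\ln n.\tag{2}$$
For large $n$, we have $\gamma\ge\sqrt{10b\ln n}$, as Lemma 2 requires.

For $0\le j\le L$, let $\mathcal D_j$ be the law of a sum of $L^2+j$ independent uniform vectors in $\{\pm1\}^n$. For $m\in\mathbb Z^n$, define
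$$Z(m)=\{i:m_i\le0\},\qquad f_{m,j}(S)=\rho\Big(\frac{jn}{4096L}-|S\triangle Z(m)|\Big)_+ .$$
This function is $\rho$-Lipschitz and admissible. It makes feasibility harder near $Z(m)$, which will be the set of cheap elements.

Fix $j<L$. Draw $m\sim\mathcal D_j$ and an independent uniform $s\in\{\pm1\}^n$. For $a\in\{-1,0,1\}$, put
$$m_a=m+as,\qquad j_a=j+|a|,\qquad f_a=f_{m_a,j_a}.$$
Then $m_a\sim\mathcal D_{j_a}$. Given $m_a$, the coordinates of $s$ are independent. By symmetry among the summands, their mean is
$$\mu_a=\frac{a\,m_a}{L^2+j+1}.\tag{3}$$

**Lemma 3.** There is an admissible function $f^*$, computable in polynomial time from $(m,s,j)$ and the parameters, with the following property. For each $a\in\{-1,0,1\}$, with probability $1-O(B/b+L/n)$, we have $f^*(S)=f_a(S)$ for every $S$ that does not reveal $s$ relative to the mean $\mu_a$.

*Proof.* The three sets $Z(m_a)$ agree outside $W=\{i:m_i\in\{0,1\}\}$. Only one of the values $0,1$ has the right parity, so (1) gives $\mathbb E|W|\le n/L$. By Chebyshev's inequality, $|W|>2n/L$ has probability at most $L/n$. In that case, set $f^*=f_0$.

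Now assume $|W|\le2n/L$. For $a=\pm1$, let the blocks vote:
$$V_a(S)=\frac1B\sum_J\operatorname{clip}\Big(-\frac{a\,s(S\cap J)}\gamma-1\Big),\qquad \theta_a(S)=\operatorname{clip}(4V_a(S)-2).$$
No block contributes to both $V_1$ and $V_{-1}$. So $V_1+V_{-1}\le1$, and at most one of $\theta_1,\theta_{-1}$ is positive. Define the convex combination
$$f^*=(1-\theta_1-\theta_{-1})f_0+\theta_1f_1+\theta_{-1}f_{-1}.$$

*Admissibility.* Changing one element of $S$ changes each $\theta_a$ by at most $4/(B\gamma)=192L/n$. Also,
$$|f_{\pm1}-f_0|\le\rho\Big(|W|+\frac n{4096L}\Big)\le2.01\,\frac{\rho n}L .$$
Therefore $f^*$ changes by at most $\rho+2\cdot192\cdot2.01\rho\le\kappa$. Its values lie in $[0,n/2]$.

*The case $a=0$.* Here $\mu_0=0$, and a block that does not deviate contributes nothing to $V_{\pm1}$. If $S$ does not reveal $s$, then $V_{\pm1}(S)<1/8$, so $f^*(S)=f_0(S)$.

*The case $a=\pm1$.* By (1), each $(-m_{a,i})_+$ has mean at least $L/(2\sqrt3)$ and variance at most $2L^2$. Each $m_{a,i}^2$ has mean at most $2L^2$ and variance at most $12L^4$. By Chebyshev's inequality, with probability $1-O(B/b)$, every block satisfies
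$$m_a(Z(m_a)\cap J)\le-\frac{bL}4,\qquad\sum_{i\in J}m_{a,i}^2\le4bL^2.\tag{4}$$
Assume (4), and let $S$ be a set that does not reveal $s$.

First suppose that $|S\triangle Z(m_a)|>n/2048$. Then $S$ has distance at least $n/2048-2n/L\ge n/4096$ from all three sets $Z(m_{-1}),Z(m_0),Z(m_1)$. All three functions vanish at $S$, so $f^*(S)=f_a(S)$.

Otherwise, at most $B/8$ blocks contain more than $b/256$ elements of $S\triangle Z(m_a)$. On every other block, (4) and the Cauchy–Schwarz inequality give
$$m_a(S\cap J)\le-\frac{bL}4+\sqrt{\frac b{256}}\cdot2L\sqrt b=-\frac{bL}8 .$$
Since $L^2+j+1\le2L^2$, Eq. (3) yields $a\mu_a(S\cap J)\le-b/(16L)=-3\gamma$. If such a block does not deviate, then $a\,s(S\cap J)\le-2\gamma$, and its vote for $a$ equals $1$.

Fewer than $B/8$ blocks deviate, so $V_a(S)\ge3/4$. Thus $\theta_a(S)=1$ and $f^*(S)=f_a(S)$. ∎

### 4.4 The gap

Let $u=1+\nu$ and $\bar u=(u+u^{-1})/2$. Define rational cost vectors by
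$$\ell(m,j)_i=\min\{1,\ u^{m_i-L}\,\bar u^{-j}\}.$$
They have polynomial bit length. Without the truncation at $1$, the vector $\ell(m,j)$ would be the average of $\ell(m\pm s,j+1)$. Truncation is concave, so
$$\ell(m,j)\ \ge\ \tfrac12\ell(m+s,j+1)+\tfrac12\ell(m-s,j+1).\tag{5}$$
Let $F_{m,j}$ be the natural circuit for $\mathcal C_{f_{m,j}}$. The next lemma shows that the optimum grows exponentially between $j=0$ and $j=L$.

**Lemma 4.** Let $m\sim\mathcal D_j$. Except with negligible probability, $\mathrm{opt}_{F_{m,j}}(\ell(m,j))$ is at most $nu^{-L}$ when $j=0$, and at least $\nu e^{3\nu^2L/8}\,nu^{-L}$ when $j=L$.

*Proof.* For $j=0$, all sets of size at least $n/2$ are feasible. Since $L^2$ is even, $\Pr[m_i\le0]\ge1/2+1/(4L)$. By Hoeffding's inequality, $Z(m)$ is feasible except with probability $e^{-n/(8L^2)}\le e^{-B/8}$. Its cost is at most $nu^{-L}$.

For $j=L$, let $T=\{i:m_i\le\nu L\}\supset Z(m)$. By (1),
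$$\Pr[i\in T]\le1/2+\nu+1/L\le1/2+1.5\nu .$$
Except with negligible probability, $|T|\le n/2+2\nu n$ and $|Z(m)|\ge n/2-\nu n$. In that case
$$f_{m,L}(T)\ge\rho\Big(\frac n{4096}-3\nu n\Big)\ge3.5\nu n,\qquad |T|-f_{m,L}(T)\le\frac n2-1.5\nu n .$$

If $S$ is feasible, then so is $S\cup T$. Hence $|S\setminus T|\ge1.5\nu n/(1+\kappa)\ge\nu n$. Each element outside $T$ costs at least $u^{\nu L-L}\bar u^{-L}$. Finally, $t=\ln u$ lies in $[\nu/2,\nu]$ and $\bar u=\cosh t\le e^{t^2/2}$, so
$$u^{\nu L}\bar u^{-L}\ge e^{(\nu t-t^2/2)L}\ge e^{3\nu^2L/8}.\qquad∎$$

No efficiently computable concave function can follow this growth. We allow a small additive error in the computation, which Section 5 will use.

**Theorem 2.** Suppose Assumption 1 holds. Let $L=L(n)$ satisfy (2), and put $\epsilon=\nu^2/200$. Suppose that each instance $F$ of $\Pi_\kappa$ is assigned a concave nondecreasing function $g_F$ on $[0,1]^n$ with
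$$\mathrm{opt}_F/\beta(n)\le g_F\le\mathrm{opt}_F .$$
Suppose also that a randomized polynomial-time algorithm, given $F$ and a rational $\ell$, estimates $g_F(\ell)$ within $\epsilon\,(g_F(\ell)+nu^{-L})$ with probability $2/3$. Then $\ln\beta(n)\ge\nu^2L/4$ for all sufficiently large $n$ of the form $h^d$, with $h$ a power of two.

*Proof.* Define
$$\Gamma(F,\ell)=\ln\big(1+u^Lg_F(\ell)/n\big)\in[0,L].$$
This function is concave and nondecreasing in $\ell$.

Take the median of $n$ runs of the estimator, truncate it to $[0,n]$, and substitute it for $g_F(\ell)$. Except with probability $e^{-\Omega(n)}$, the argument of the logarithm is correct within a factor $1\pm\epsilon$. After rounding, we get a polynomial-time estimate $\hat\Gamma$, with $\hat\Gamma/L\in[0,1]$ dyadic, such that
$$|\mathbb E\hat\Gamma(F,\ell)-\Gamma(F,\ell)|\le2\epsilon\tag{6}$$
for every instance $F$.

All circuits below are padded as in Lemma 2. An obfuscated instance is again an instance. Put
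$$G_j=\mathbb E\,\Gamma\big(\mathcal O(F_{m,j}),\ell(m,j)\big),\qquad m\sim\mathcal D_j .$$
Fix $j<L$ and use the notation of Section 4.3. Let $F^*$ be the circuit for $\mathcal C_{f^*}$, and let $\ell_a=\ell(m_a,j_a)$.

Fix $a$ and condition on $m_a$. Then $\ell_a$ and $F_{m_a,j_a}$ are fixed. Since $m=m_a-as$, the value $F^*(S)$ is computed by a polynomial-size circuit from $(s,S)$. Apply Lemma 2 to the distinguisher that accepts a circuit $F$ with probability $\hat\Gamma(F,\ell_a)/L$.

Average over $m_a$, and use Lemma 3 to bound the mean of $p$. Together with (6), this gives
$$\big|\mathbb E\,\Gamma(\mathcal O(F^*),\ell_a)-G_{j_a}\big|\le4\epsilon+O\Big(\frac{LB}b+\frac{L^2}n\Big)+n^{-\omega(1)}\le5\epsilon.\tag{7}$$
For the last inequality, note that $L\le\sqrt b$ and $\sqrt b\ge B^2$. So the middle term is $O(1/B)$, whereas $\epsilon=\Omega(1/\ln^2n)$.

By (5), every outcome of $\mathcal O(F^*)$ satisfies
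$$\Gamma(\mathcal O(F^*),\ell_0)\ge\tfrac12\Gamma(\mathcal O(F^*),\ell_1)+\tfrac12\Gamma(\mathcal O(F^*),\ell_{-1}).$$
Taking expectations and using (7), we get $G_j\ge G_{j+1}-10\epsilon$. Summing over $j$ yields
$$G_0\ge G_L-\nu^2L/20 .$$

Lemma 4 and $0\le\Gamma\le L$ give $G_0\le1$ and $G_L\ge3\nu^2L/8-\ln(\beta/\nu)-1$. Therefore
$$\ln\beta\ge\Big(\frac38-\frac1{20}\Big)\nu^2L-\ln\frac1\nu-2\ge\frac{\nu^2L}4,$$
where the last step uses $\nu^2L\ge1/\nu>10^7$. ∎

**Theorem 3.** Suppose Assumption 1 holds, and let $\eta>0$. Every tractable relaxation scheme for $\Pi_\kappa$ has gap $\beta(n)>\exp(n^{1/2-\eta})$ for infinitely many $n$. In particular, this holds for $\kappa=1/\lceil\log_2n\rceil$, where $\Pi_\kappa$ has a PTAS.

*Proof.* Choose $d\ge\max\{15,3/\eta\}$, so that $\sqrt b\ge n^{1/2-\eta/2}$. Let $L$ be the largest even integer that is at most $\sqrt b/\ln n$. Since $\nu=\Omega(1/\ln n)$, condition (2) holds for large $n$, and the solver reaches accuracy $\nu^2/200$ in polynomial time. Theorem 2 gives $\ln\beta(n)\ge\nu^2L/4>n^{1/2-\eta}$. ∎

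The instances used in this proof have size polynomial in $n$.

## 5 Consequences and tightness

### 5.1 Metarounding and truthful mechanisms

Call a learner for a relaxation scheme *efficient* if, given $F$ and $T$, it plays points of $P_F$ in time polynomial in $T$ and the input length, with expected regret over $P_F$ at most $|F|^qT^{1-1/q}$ for some constant $q$.

**Corollary 1.** Suppose Assumption 1 holds and $\kappa$ is constant. If a relaxation scheme for $\Pi_\kappa$ has an efficient learner and admits $\alpha(n)$-metarounding, then $\alpha(n)$ is not bounded by any polynomial. This holds even if the rounding takes unlimited time.

*Proof.* Metarounding gives $\mathrm{opt}_F(\ell)\le\alpha\,x\cdot\ell$ for every $x\in P_F$, so the gap is at most $\alpha$.

Fix a constant $K$, and let $L=2\lceil K\ln n\rceil$. Then $u^L$ is polynomial in $n$. Give the learner the same loss $\ell$ for $T=\lceil(3|F|^qu^L/\epsilon)^q\rceil$ rounds. Its average loss is at least $g_F(\ell)$. By Markov's inequality, the excess is at most $\epsilon u^{-L}$ with probability $2/3$.

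Theorem 2 now gives $\alpha(n)\ge n^{\nu^2K/2}$ for infinitely many $n$, and $K$ is arbitrary. ∎

On the same problem, Proposition 1 and [18] give a polynomial-time player with expected $(1+4\kappa)$-regret $\mathrm{poly}(n)\sqrt T$. No improvement to the rounding step of [20] can close this difference.

Next, consider a mechanism that receives $F$ and a rational cost vector $\ell\in[0,1]^n$ from one seller. It buys a random $S\in\mathcal C_F$ and makes a payment. It is *truthful in expectation* if reporting the true vector maximizes the seller's expected payment minus cost. It has *ratio* $\beta$ if $\mathbb E\,\ell(S)\le\beta\,\mathrm{opt}_F(\ell)$ for all reports.

**Corollary 2.** Suppose Assumption 1 holds and $\kappa$ is constant. No polynomial-time truthful-in-expectation mechanism for $\Pi_\kappa$ has ratio polynomial in $n$.

*Proof.* Suppose that the ratio is $\beta=n^q$. Let $x(\ell)$ be the expected indicator vector of the purchase, and let $\mathrm{pay}(\ell)$ be the expected payment. Define
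$$U(\ell)=\inf_{\ell'}\big(x(\ell')\cdot\ell-\mathrm{pay}(\ell')\big).$$
For rational $\ell$, truthfulness says that $\ell'=\ell$ attains the infimum. So $U$ is finite, concave, nondecreasing and Lipschitz, and $x(\ell)$ is a supergradient at $\ell$.

For rational $\ell$, put $D_t=x(t\ell/T)\cdot\ell\in[0,n]$. Then
$$D_t/T\le U(t\ell/T)-U((t-1)\ell/T)\le D_{t-1}/T .$$
Thus $U(\ell)-U(0)$ is within $n/T$ of the mean of $D_1,\dots,D_T$. Each of these numbers lies between $\mathrm{opt}_F(\ell)$ and $\beta\,\mathrm{opt}_F(\ell)$. Letting $T\to\infty$ and using continuity, we see that $g_F=(U-U(0))/\beta$ satisfies the inequalities in Theorem 2.

One run of the mechanism at each report $t\ell/T$ estimates $g_F(\ell)$ within $O(n/\sqrt T)$ with probability $2/3$. For $L=2\lceil K\ln n\rceil$, a polynomial $T$ gives the accuracy that Theorem 2 requires. Taking $K>2q/\nu^2$ gives a contradiction. ∎

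### 5.2 A matching relaxation

**Theorem 4.** The problem consisting of all circuits that accept covering classes has a tractable relaxation scheme with gap at most $ne^{208\sqrt n}$.

*Proof.* For $z\in\mathbb R^n$, let $\tau(z)=\min_{S\in\mathcal C_F}\max_{i\in S}z_i$. It can be computed by sorting and $n$ evaluations of $F$. It is $1$-Lipschitz in the maximum norm. For $\ell>0$ and $z=\ln\ell$,
$$e^{\tau(z)}\le\mathrm{opt}_F(\ell)\le ne^{\tau(z)}.\tag{8}$$
When the entries of $z$ are distinct, let $I(z)$ be the index with $\tau(z)=z_{I(z)}$. We smooth $\tau$ until its exponential is concave in $\ell$.

*Smoothing.* Let $\sigma=52\sqrt n$. Let $\xi_1,\dots,\xi_n$ be independent with density $\omega(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$\varphi(z)=\mathbb E\,\tau(z+\sigma\xi),\qquad\psi(z)=\varphi(z)+\frac\sigma{2n}\sum_i\tanh\frac{z_i-\varphi(z)}\sigma .$$
Then $|\varphi-\tau|\le\sigma$ and $|\psi-\tau|\le2\sigma$. Also $\psi(z+t\mathbf 1)=\psi(z)+t$. Put
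$$p_i=\Pr[I(z+\sigma\xi)=i],\qquad a_i=\frac1{2n}\operatorname{sech}^2\frac{z_i-\varphi(z)}\sigma,\qquad A=\sum_ia_i\le\frac12 .$$
We have $\nabla\varphi=p$, and $\nabla\psi=(1-A)p+a$ is a probability vector. Since $\omega$, extended by zero, is continuously differentiable, $\varphi$ is twice continuously differentiable.

*Concavity.* Let $g(\ell)=\exp(\psi(\ln\ell)-2\sigma)$. Differentiating twice along $\ell_i(1+tv_i)$ shows that $g$ is concave if
$$v^\top\nabla^2\psi\,v\le\operatorname{Var}_{i\sim\nabla\psi}(v_i)\quad\text{for all }v.\tag{9}$$
Neither side changes when a constant is added to $v$, so assume $p\cdot v=0$. Write $X=\sum_ip_iv_i^2$ and $Y=\sum_ia_iv_i^2$. Since $(a\cdot v)^2\le AY$, the right side of (9) is at least $(1-A)(X+Y)\ge(X+Y)/2$.

Let $N=\{i:|z_i-\varphi(z)|\le3\sigma\}$. For $i\notin N$, the function $p_i$ vanishes near $z$, so row and column $i$ of $\nabla^2\varphi$ vanish. For $i\in N$, we have $a_i\ge1/(225n)$.

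The variables $\chi_i=-\omega'(\xi_i)/\omega(\xi_i)$ are independent, with mean $0$ and variance $\pi^2$. Differentiating the density and applying the Cauchy–Schwarz inequality gives
$$|v^\top\nabla^2\varphi\,v|=\frac1\sigma\Big|\mathbb E\Big[v_{I(z+\sigma\xi)}\sum_{i\in N}\chi_iv_i\Big]\Big|\le\frac{15\pi\sqrt n}\sigma\sqrt{XY}.$$
Since $p\cdot v=0$ and $|\tanh''|\le2\operatorname{sech}^2$, it follows that
$$v^\top\nabla^2\psi\,v\le(1-A)\,v^\top\nabla^2\varphi\,v+\frac{2Y}\sigma\le\frac{7.5\pi\sqrt n+2}\sigma(X+Y)\le\frac{X+Y}2 .$$
This proves (9).

*The relaxation.* Define
$$P_F=\{x\ge0:\ x\cdot\ell\ge g(\ell)\text{ for all }\ell>0\}.$$
By (8), we have $g\le\mathrm{opt}_F\le ne^{4\sigma}g$, so $\mathcal C_F\subset P_F$. The function $g$ is concave, nondecreasing and homogeneous of degree one. Hence $\nabla g(\ell)\in P_F$ and $\nabla g(\ell)\cdot\ell=g(\ell)$. So $g_F=g$ on positive vectors.

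For any $\ell\ge0$, exchanging infima gives $g_F(\ell)=\lim_{t\downarrow0}g(\ell+t\mathbf 1)$. Thus the gap is at most $ne^{4\sigma}$. This limit is $0$ if the zero set of $\ell$ is feasible. Otherwise it is given by the same formulas, with $z_i=-\infty$ where $\ell_i=0$.

Finally, $\tau(z+\sigma\xi)$ lies within $\sigma$ of $\tau(z)$. So $O(n/\epsilon^2)$ samples estimate $\varphi(z)$, and hence $\psi(z)$, within $\epsilon/4$ with probability $2/3$. The scheme is therefore tractable. ∎

## 6 Conclusion

Assuming indistinguishability obfuscation and injective one-way functions, a 0/1 covering problem can have a PTAS while all its tractable relaxations have gap above $\exp(n^{1/2-\eta})$ infinitely often. The exponent $1/2$ cannot be raised. The relax-based hypothesis of metarounding is therefore a real restriction.

Our problem is an artificial promise problem, and the bounds are asymptotic with large constants. It remains open whether a natural problem shows the same separation, and whether $\mathrm{NP}\not\subset\mathrm{P/poly}$ suffices to prove it.
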